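# An ETH-Tight Trade-off Between Time and Outliers for Maximum Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that examples in a ball of radius $R$ can be separated with margin $\rho$ once $k$ outliers are removed. We ask how long it takes to find a hyperplane with margin $(1-\epsilon)\rho$ on all but $\alpha k$ examples. Let $c=(R/\rho)^2/\epsilon$, the order of the size of a maximum margin coreset. For $\alpha\ge2$, we give a randomized algorithm that runs in time $\exp(O(c\log\alpha/\alpha^2))\cdot cMd$ on $M$ examples in $\mathbb R^d$. Our main result is a nearly matching lower bound. Under the Exponential Time Hypothesis (ETH), if $\alpha$ is any fixed power of $c$ below $\sqrt c$, then the exponent cannot be lowered to $(c/\alpha^2)^{1-\delta}$ for any $\delta>0$. For constant $\epsilon$, this holds even if the output hyperplane need not have any margin. A matching lower bound was previously known for constant $\alpha$ and $\epsilon$.

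## 1 Introduction

A large margin makes a clean data set easy to learn. A subset of $O(c)$ examples, where $c=(R/\rho)^2/\epsilon$, determines a $(1-\epsilon)$-approximate maximum margin hyperplane, and a greedy algorithm finds such a *coreset* quickly. Har-Peled, Roth and Zimak [HRZ07] proved this bound and applied it to noisy data. By trying every small subset, they handle any number $k$ of outliers in time $M^{O(c)}\mathrm{poly}(d)$.

This running time is out of reach unless $c$ is very small. Convex methods such as the soft-margin SVM are fast, but they may give up about $R/\rho$ examples for every outlier. Between these extremes lies a basic question about noise tolerant learning. If we agree to discard $\alpha k$ examples, how much time do we save?

Diakonikolas, Kane and Manurangsi [DKM19] gave an algorithm with exponent $\tilde O((R/\alpha\rho)^2)$ for constant $\epsilon$, and showed that this exponent is essentially optimal when $\alpha$ is constant. The savings are substantial only when $\alpha$ grows with $R/\rho$. For $\alpha$ a power of $R/\rho$, their hardness result excludes only polynomial time, applies to one small power, and assumes the Sliding Scale Conjecture.

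In this paper we determine the exponent, assuming ETH, whenever $\alpha=\Theta(c^{\theta/2})$ for a fixed $\theta\in[0,1)$. It is the coreset size divided by $\alpha^2$, up to a factor $c^{o(1)}$.

In Section 3, we give the algorithm. It averages the examples that violate the current margin and guesses only $O(c/\alpha^2)$ outliers to correct the averages. In Section 4, we prove the lower bound. We reduce 3-SAT with $n$ clauses to data with $R/\rho\le\alpha n^{1/2+\delta}$ and a gap of $\alpha$ in the number of errors, for any $\alpha$ polynomial in $n$. The result concerns *proper* learning, where the output is a halfspace. Under randomized ETH it also applies to agnostic PAC learning, and shows that the exponent of [DKM19] is essentially optimal for every fixed power of $R/\rho$ below the first.

## 2 Preliminaries

The input is a list $D$ of $M$ examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$ with $\|\mathbf x\|\le R$. Repetitions are allowed. We write $\langle D\rangle$ for the bit length of the input. The margin of a unit vector $\mathbf w$ on an example is $y(\mathbf w\cdot\mathbf x)$. An example is an *error* of a vector $\mathbf w$ if $y(\mathbf w\cdot\mathbf x)\le0$. Let $\rho_k(D)$ be the largest margin that a unit vector attains on all but $k$ examples.

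**Definition 2.1 ($(\alpha,\epsilon)$-Outlier problem)** We are given $D$, $k$, $R$, $\rho>0$, $\alpha\ge1$ and $\epsilon\in(0,1)$, with $M>\alpha k$ and the promise that $\rho_k(D)\ge\rho$. The task is to find a unit vector with margin at least $(1-\epsilon)\rho$ on all but at most $\alpha k$ examples. We write $c=(R/\rho)^2/\epsilon$.

By the sparsification lemma [IPZ01], ETH implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$. Randomized ETH implies the same for randomized algorithms. We use two other published results. The first is the quasilinear PCP theorem, in its standard constraint graph form.

**Theorem 2.2 ([Din07; BS08])** There are a constant $\Delta$, a finite alphabet $\Sigma$, and a polynomial time map from 3-CNF formulas with $n$ clauses to directed graphs on $n\,\mathrm{polylog}\,n$ vertices with the following properties. Every in-degree and out-degree is $\Delta$, and each arc carries a constraint on the labels in $\Sigma$ of its ends. If the formula is satisfiable, some labeling satisfies all arcs. Otherwise, every labeling violates a constant fraction of them.

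**Definition 2.3 (Lossless family)** Functions $h_1,\dots,h_H:\{0,1\}^{n_0}\to[Q]$ form a *$(K,\lambda)$-lossless family* if $\mathbb E_r|h_r(\Lambda)|\ge(1-\lambda)|\Lambda|$ for every set $\Lambda$ of at most $K$ strings. Here the *seed* $r$ is uniform in $[H]$.

The second result is the construction of unbalanced expanders.

**Theorem 2.4 ([GUV09])** Fix $\beta>0$ and $\lambda\in(0,1)$. For all integers $n_0$ and $2\le K\le2^{n_0}$, there is a $(K,\lambda)$-lossless family, computable in time $\mathrm{poly}(n_0)$, in which $H$ is a power of two,
$$H=O\big((n_0\log K)^{1+1/\beta}\big)\qquad\text{and}\qquad Q\le H^2K^{1+\beta}.$$

A family stays lossless if we enlarge its range or repeat every function equally often. Two distributions are *$\eta$-close* if their total variation distance is at most $\eta$.

## 3 Learning by Correcting Averages

The algorithm is shown in Figure 1. It moves its current vector toward the average of the examples that violate the margin. As long as there are more than $\alpha k$ violators, outliers make up less than a $1/\alpha$ fraction of this average. Their effect can be canceled, in expectation, by a rare and long step away from a single outlier. We call such a step a *correction*.

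```
Algorithm CORRECTED AVERAGE SVM
INPUT:  D, k, R, ρ, ε, and α ≥ 2
OUTPUT: A unit vector, or FAIL
begin
  Set T = ⌈640c⌉ and v_0 = 0
  For i = 0 ... T
    Set V = ( yx : (x,y) ∈ D and y(v_i · x) ≤ (1−ε) ρ ‖v_i‖ )
    if |V| ≤ αk
      Return v_i / ‖v_i‖ and Halt
    Set a = average of V
    With probability 1/α²
      Draw z uniformly from V and set g = a + 2α(a − z)
    otherwise
      Set g = a
    Set v_{i+1} = v_i + 2(g − v_i)/(i+4)
  Return FAIL
end
```

Figure 1: Maximum margin learning with $\alpha k$ discarded examples.

**Theorem 3.1** For $\alpha\ge2$, the $(\alpha,\epsilon)$-outlier problem can be solved with probability at least $1/2$ in
$$\exp\!\big(O(c\log\alpha/\alpha^2)\big)\cdot O(cMd)$$
arithmetic operations. It can be solved deterministically in $(2cM)^{O(c/\alpha^2)}\cdot O(cMd)$ operations.

*Proof sketch* (full proof in Appendix A.1): Consider an ideal run that knows the outliers and makes corrections only with them. It can make $\mathbf g$ an unbiased estimate, with bounded variance, of the average of the clean violators. It then halts within $O(c)$ steps and $O(c/\alpha^2)$ corrections, with constant probability. The real algorithm imitates the ideal run at a cost of a factor $\alpha$ in probability per correction. ■

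### 3.1 Related Work

For $1\le\alpha<2$, the algorithm of [HRZ07] already has exponent $O(c)$. Enumeration of small subsets was used earlier by Ben-David and Simon [BS00]. Our step size is the usual one for the Frank–Wolfe method, whose relation to coresets is developed in [Cla10; GJ09].

The idea of repairing a contaminated average with about $(R/\alpha\rho)^2$ guesses is from [DKM19]. Their running time is $\mathrm{poly}(d)(1/\epsilon_e)^{\tilde O((R/\alpha\rho)^2)}$, for constant $\epsilon$ and additive error $\epsilon_e$. Guessing among random violators is from [DKM20], where the exponent is $O((R/\rho)^2/\epsilon^2)$ for constant $\alpha>1$. Theorem 3.1 combines the $1/\alpha^2$ saving with a single factor $1/\epsilon$ in the exponent and linear dependence on $M$.

## 4 A Matching Lower Bound

### 4.1 Main Result

**Theorem 4.1** Fix $\delta\in(0,1)$ and $a\ge1$. Given a 3-CNF formula with $n$ clauses, where $n$ is large enough, and an integer $1\le\alpha\le n^a$, one can deterministically compute in time $2^{O(n^\delta)}$ an integer $k\ge1$ and a data set $D$ in the unit ball of $\mathbb R^d$, with $d\le\alpha n^{1+\delta}$, such that:

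1. If the formula is satisfiable, then $\rho_k(D)\ge1/(\alpha n^{1/2+\delta})$.
2. Otherwise, every $\mathbf w\in\mathbb R^d$ has more than $\alpha k$ errors on $D$.

We prove this in Section 4.2. It gives the following running time bounds.

**Theorem 4.2** Assume ETH, and fix $\theta\in[0,1)$, $\phi\in[0,1]$ and $\delta\in(0,1)$.

(a) There is a family of instances with $\alpha=\Theta((R/\rho)^\theta)$ on which no algorithm finds a vector with at most $\alpha k$ errors in time $\langle D\rangle^{O((R/\alpha\rho)^{2-2\delta})}$.

(b) There is a family of instances with $\alpha=\Theta(c^{\theta/2})$ and $\epsilon=\Theta(c^{-\phi})$ on which no algorithm solves the $(\alpha,\epsilon)$-outlier problem in time $\langle D\rangle^{O((c/\alpha^2)^{1-\delta})}$.

Under randomized ETH, both statements hold for randomized algorithms.

In particular, (b) excludes time $2^{O((c/\alpha^2)^{1-\delta})}\mathrm{poly}(\langle D\rangle)$.

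*Proof:* Put
$$q=n^{1+\delta/2},\qquad\alpha=\big\lceil(16q^{\theta/2})^{1/(1-\theta)}\big\rceil,\qquad G=\lceil\alpha\sqrt q\,\rceil.$$
Then $\alpha=\Theta(G^\theta)$ and $(G/\alpha)^2=\Theta(q)$. Apply Theorem 4.1 with $\delta/4$ in place of $\delta$. A satisfiable formula gives $\rho_k(D)\ge1/G$, and
$$\langle D\rangle^{O(q^{1-\delta})}=2^{O(n^{\delta/4}q^{1-\delta})}=2^{o(n)}.\tag{1}$$
For (a), take $R=1$ and $\rho=1/G$. Running the supposed algorithm for this long and counting the errors of its output decides the formula.

For (b), choose rational numbers $\epsilon=\Theta(G^{-2\phi})$, $\rho$ and $x_0$ with
$$G^{-2}\le\epsilon\le\tfrac12,\qquad\frac1{4G\sqrt\epsilon}\le\rho\le\frac1{2G\sqrt\epsilon},\qquad(1-2\epsilon)\rho\le x_0<(1-\epsilon)\rho.$$
Replace each example by the positive example $(x_0,y\mathbf x)\in\mathbb R^{d+1}$, and take $R=2$. Then $c=\Theta(G^2)$.

Suppose the formula is satisfiable, and let the unit vector $\mathbf u$ have margin $1/G$ on all but $k$ old examples. On the corresponding new examples, the direction of $(x_0,\mathbf u/G)$ has margin at least
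$$\sqrt{x_0^2+G^{-2}}\ge\rho\sqrt{(1-2\epsilon)^2+4\epsilon}\ge\rho.$$
Suppose it is unsatisfiable, and let $(w_0,\mathbf u)$ be any unit vector. On each of the more than $\alpha k$ errors of $\mathbf u$, its margin is at most $x_0<(1-\epsilon)\rho$. So checking the output again decides the formula within time (1). ■

For a distribution on labeled points of the unit ball, let $\mathrm{OPT}_\gamma$ be the minimum, over unit vectors, of the probability of a margin at most $\gamma$.

**Corollary 4.3** Assume randomized ETH, and fix $\theta\in[0,1)$ and $\delta\in(0,1)$. No learner, given $\gamma$, $\epsilon_e$ and random examples, outputs with probability $2/3$ a halfspace of error at most $\gamma^{-\theta}\mathrm{OPT}_\gamma+\epsilon_e$ in time $(d/\epsilon_e)^{O(\gamma^{-2(1-\theta)(1-\delta)})}$. This holds even if the halfspace may have a bias term.

*Proof:* Take the instance of Theorem 4.2(a), and set $\gamma=1/(2G)$ and $\epsilon_e=1/(2M)$. The choice of $\alpha$ gives $\alpha\ge4\gamma^{-\theta}$ and $\gamma^{-2(1-\theta)}=\Theta(q)$. Add the mirror image $(-\mathbf x,-y)$ of each example, and run the learner on the uniform distribution over these $2M$ examples.

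If the formula is satisfiable, a successful output misclassifies at most $2\gamma^{-\theta}k+1\le\alpha k$ of them. If it is unsatisfiable, every halfspace misclassifies more than $\alpha k$, because being right on both an example and its mirror image requires $y(\mathbf w\cdot\mathbf x)>0$. Now use (1). ■

### 4.2 The Reduction

The reduction passes through a constraint system in which a cheating solution may use distributions over local assignments, provided that their supports are small.

**Definition 4.4 (Linked system)** A *linked system* of order $N$ and exponent $\zeta$ consists of variables that take bit strings as values, constraints on these variables, and a nonempty set of at most $N^{1+\zeta}$ links. A *link* is a pair $(A,B)$ of sets of variables with $\emptyset\ne B\subsetneq A$, such that an assignment to $A$ has at most $N^\zeta$ bits.

The sets that occur in links are called *views*. For a view $C$, let $\Omega_C$ be the set of assignments to $C$ that satisfy every constraint whose variables all lie in $C$. Membership in $\Omega_C$ must be decidable in time $\mathrm{poly}(N)$.

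An *$\eta$-solution* gives each view $C$ a distribution $\mu_C$ on $\Omega_C$, supported on at most $2^{\log^2N}$ assignments. For all but at most $\eta N$ links $(A,B)$, the marginal of $\mu_A$ on $B$ must be $\eta$-close to $\mu_B$.

The first lemma shows that a system of nearly linear size can withstand supports much larger than the system itself.

**Lemma 4.5** For every $\zeta\in(0,1)$, there are a constant $\eta\in(0,1)$ and a polynomial time map from 3-CNF formulas with $n$ clauses, $n$ large, to linked systems of exponent $\zeta$ and order $N$, where $n\le N\le n\,\mathrm{polylog}\,n$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, there is no $\eta$-solution.

*Proof sketch* (full proof in Appendix A.2): We hash the PCP labeling up a tree of constant depth, with one seed per level. There is a tree for every seed sequence, but the trees share nodes, so the total size is nearly linear. A lossless hash can usually be inverted on a small support. Hence the value at a root unfolds into a whole labeling. Each tree is checked on only a few arcs of the PCP. Further links force trees that differ in one seed to unfold to nearly the same labeling, and this transfers all the checks to a single tree. ■

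The second lemma turns a linked system into data. The margin pays a factor of about $\sqrt N$ for the number of links and a single factor of $\alpha$ for the gap.

**Lemma 4.6** For every $\xi\in(0,1)$ and $a\ge1$, there is $\zeta\in(0,1)$ such that the following holds for every fixed $\eta\in(0,1)$ and all large $N$. Given a linked system of order $N$ and exponent $\zeta$, and an integer $1\le\alpha\le N^a$, one can compute in time $2^{O(N^{5\xi})}$ an integer $k\ge1$ and a data set $D$ in the unit ball, of dimension at most $\alpha N^{1+8\xi}$, such that:

1. If some assignment satisfies all constraints, then $\rho_k(D)\ge1/(\alpha N^{1/2+9\xi})$.
2. If some vector has at most $\alpha k$ errors, then the system has an $\eta$-solution.

*Proof sketch* (full proof in Appendix A.3): A hyperplane encodes joint distributions of short hashes of the views, about $t$ at a time. We choose $t$ so that $t$ hashes together have slightly more than $\alpha$ outcomes. Every outcome of noticeable probability costs one error. So if there are few errors and we reveal $t$ hashes in turn, one of them usually takes a value that is much likelier than average. For a lossless family, such a value nearly determines the hashed assignment. We use this to decode a distribution for each view. To compare the two views of a link, we replace hashes of $A$ by hashes of $B$ one at a time. This never needs more than $t+2$ hashes at once, which keeps the power of $\alpha$ at one. ■

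*Proof of Theorem 4.1:* Let $\xi=\delta/10$. Take $\zeta$ from Lemma 4.6 and then $\eta$ from Lemma 4.5, and compose the two reductions. All the stated bounds follow from $n\le N\le n\,\mathrm{polylog}\,n$. ■

### 4.3 Related Work

The ETH lower bound of [DKM19] for constant $\alpha$ takes its gap from a nearly linear PCP with small soundness error [MR10]. The size of that PCP grows polynomially with the inverse of the soundness error. This loss is harmless for constant $\alpha$, but it changes the exponent when $\alpha$ is a power of $n$. We use a PCP with constant soundness error, and obtain the gap from the support size of local distributions.

Long and Servedio [LS11] achieve a ratio slightly below $R/\rho$ in polynomial time. This corresponds to the endpoint $\theta=1$, which our lower bound does not cover. If the output need not be a halfspace, the learner of Birnbaum and Shalev-Shwartz [BS12] has exponent $\tilde O(R/\alpha\rho)$; see the account in [DKM19]. Under randomized ETH, Corollary 4.3 therefore shows that requiring a halfspace essentially squares this exponent, for every fixed $\theta<1$.

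Several of our tools are borrowed. Hash trees are due to Merkle [Mer87], and Kilian [Kil92] used them to commit to PCPs. In our setting a bound on the support replaces the cryptographic assumption. We distribute seeds by the edge coloring argument used for routing in Beneš networks [Ben65]. Consistent local distributions come from the Sherali–Adams hierarchy [SA90]. Repairing them by mixing in the uniform distribution follows [RS09], and simplifying them by conditioning is in the spirit of [BRS11]. Arguments that exchange a few queries at a time also appear in work on no-signaling proofs [KRR14].

## 5 Conclusions

Under ETH, the coreset size governs the cost of finding a large margin hyperplane in the presence of outliers. Discarding $\alpha$ times more examples divides the exponent by $\alpha^2$, up to a factor $c^{o(1)}$, whenever $\alpha$ is a fixed power of $c$ below $\sqrt c$. Our hard instances have $2^{n^{\Theta(\delta)}}$ examples and a very small fraction of outliers. We do not know whether the same lower bound holds when $M$ is polynomial in $c$, or whether the factor $\log\alpha$ in Theorem 3.1 is needed.

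## References

[Ben65] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[BRS11] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[BS00] S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

[BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[BS12] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In *NIPS*, 2012.

[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms*, 6(4), 2010.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[DKM19] I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019. arXiv:1908.11335.

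[DKM20] I. Diakonikolas, D. M. Kane, and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. In *NeurIPS*, 2020. arXiv:2007.15220.

[GJ09] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *SoCG*, 2009.

[GUV09] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

[HRZ07] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. In *IJCAI*, 2007.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[Kil92] J. Kilian. A note on efficient zero-knowledge proofs and arguments. In *STOC*, 1992.

[KRR14] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: The power of no-signaling proofs. In *STOC*, 2014.

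[LS11] P. M. Long and R. A. Servedio. Learning large-margin halfspaces with more malicious noise. In *NIPS*, 2011.

[Mer87] R. C. Merkle. A digital signature based on a conventional encryption function. In *CRYPTO*, 1987.

[MR10] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), 2010.

[RS09] P. Raghavendra and D. Steurer. How to round any CSP. In *FOCS*, 2009.

[SA90] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3), 1990.

## A Appendix: Full Proofs

### A.1 Full Proof of Theorem 3.1

Scale so that $R=1$. Then $\rho\le1$ and $c=1/(\epsilon\rho^2)$. Fix a unit vector $\mathbf w^*$ with margin at least $\rho$ on all but at most $k$ examples. Call the exceptions outliers and the other examples clean. Let $\mathbf v^*=\rho\mathbf w^*$.

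**The ideal run.** Consider a step that does not halt, and let $W$ be the list of outliers in $V$. Then $|W|<|V|/\alpha\le|V|/2$. The ideal run makes a correction with each $\mathbf z\in W$ with probability
$$\frac1{2\alpha(|V|-|W|)}\le\frac1{\alpha|V|},\tag{2}$$
and otherwise sets $\mathbf g=\mathbf a$. It therefore makes a correction with probability at most $1/\alpha^2$. Given the past,
$$\mathbb E\,\mathbf g=\mathbf a+\sum_{\mathbf z\in W}\frac{\mathbf a-\mathbf z}{|V|-|W|},$$
which is the average of the clean members of $V$. Also,
$$\mathbb E\|\mathbf g-\mathbf v^*\|^2\le2\|\mathbf a-\mathbf v^*\|^2+2(4\alpha)^2/\alpha^2\le40.$$

Put $\mathbf u_i=\mathbf v_i-\mathbf v^*$. A clean $\mathbf z\in V$ has $\mathbf v^*\cdot\mathbf z\ge\rho^2$, so
$$\begin{aligned}\mathbf u_i\cdot(\mathbf z-\mathbf v^*)&\le(1-\epsilon)\rho\|\mathbf v_i\|-\mathbf v_i\cdot\mathbf v^*\\&=(1-\epsilon)\rho\|\mathbf v_i\|+\tfrac12\big(\|\mathbf u_i\|^2-\|\mathbf v_i\|^2-\rho^2\big)\\&\le\tfrac12\big(\|\mathbf u_i\|^2+(1-\epsilon)^2\rho^2-\rho^2\big)\le\tfrac12\big(\|\mathbf u_i\|^2-\epsilon\rho^2\big).\end{aligned}$$
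With $\sigma_i=2/(i+4)\le1/2$, we have $\mathbf u_{i+1}=(1-\sigma_i)\mathbf u_i+\sigma_i(\mathbf g-\mathbf v^*)$. Expanding the square gives
$$\mathbb E\|\mathbf u_{i+1}\|^2\le(1-\sigma_i)\|\mathbf u_i\|^2-\sigma_i\epsilon\rho^2/2+40\sigma_i^2.$$

Let $\Psi_i=\|\mathbf u_i\|^2+\epsilon\rho^2/2$ if the run does not halt in steps $0,\dots,i$, and let $\Psi_i=0$ otherwise. Then $\Psi_0\le2$ and $\mathbb E\Psi_{i+1}\le(1-\sigma_i)\mathbb E\Psi_i+40\sigma_i^2$. By induction, $\mathbb E\Psi_i\le160/(i+4)$. Hence the ideal run fails with probability at most $320c/(T+4)\le1/2$.

The expected number of corrections before step $T$ is at most $T/\alpha^2$. By Markov's inequality, with probability at least $1/4$ the ideal run succeeds with at most $J=\lfloor4T/\alpha^2\rfloor$ corrections.

**The real run.** By (2), the algorithm makes any given correction with at least $1/\alpha$ times its ideal probability. It makes no correction with probability $1-\alpha^{-2}\ge e^{-2/\alpha^2}$. Summing over the successful ideal runs with at most $J$ corrections, the algorithm succeeds with probability at least $\frac14\alpha^{-J}e^{-2T/\alpha^2}$.

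Every returned vector is a valid solution, and a run costs $O(TMd)$ operations. Repetition gives the randomized bound. For the deterministic bound, try all runs with at most $J$ corrections. There are at most $(TM+1)^J$ of them. ■

### A.2 Full Proof of Lemma 4.5

We first record three properties of lossless families. Let $\nu$ be a nonnegative measure on $\{0,1\}^{n_0}$, with total mass $|\nu|$. The *impurity* $\mathrm{imp}(r,v)$ is the mass of $h_r^{-1}(v)$ with its heaviest point removed, and is zero if this set is empty.

**Lemma A.1** Consider a $(K,\lambda)$-lossless family, with $K\ge2$ an integer and $\lambda\le1/4$.

(a) If $x\ne x'$, then $h_r(x)\ne h_r(x')$ for at least half of the seeds.

(b) If $\nu$ is supported on at most $K$ points, then $\mathbb E_r\sum_v\mathrm{imp}(r,v)\le\lambda|\nu|$.

(c) For every $\nu$, and all sets $Z_1,\dots,Z_H$ of at most $\lambda^2K$ values each, $\mathbb E_r\sum_{v\in Z_r}\mathrm{imp}(r,v)\le4\lambda|\nu|$.

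*Proof:* For (a), apply the definition to $\{x,x'\}$.

For (b), let $\Lambda_u=\{x:\nu(x)>u\}$. The heaviest points of the sets $h_r^{-1}(v)$ have total mass $\int_0^\infty|h_r(\Lambda_u)|\,du$. Its expectation is at least $(1-\lambda)\int_0^\infty|\Lambda_u|\,du=(1-\lambda)|\nu|$.

For (c), assume $|\nu|=1$. Let $\Lambda$ be the set of $x$ such that $h_r(x)\in Z_r$ for at least a $2\lambda$ fraction of the seeds. Every $\Lambda'\subseteq\Lambda$ with $|\Lambda'|\le K$ satisfies
$$(1-\lambda)|\Lambda'|\le\mathbb E_r|h_r(\Lambda')|\le\lambda^2K+(1-2\lambda)|\Lambda'|,$$
so $|\Lambda'|\le\lambda K<K$. Hence $|\Lambda|\le\lambda K$.

Call a point light if its mass is below $1/K$. The expected mass of the light points that are mapped into $Z_r$ is at most $|\Lambda|/K+2\lambda\le3\lambda$. There are at most $K$ other points, and by (b) they add at most $\lambda$ to the expected impurity. ■

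*Proof of Lemma 4.5:* Let $m=\lceil5/\zeta\rceil$, and take the graph of Theorem 2.2. Take disjoint copies until there are at least $n$ vertices. Then add vertices with $\Delta$ trivially satisfied loops until there are $N=b^m$ vertices, with $b$ a power of two. The last step increases the size by a factor of at most $2^m$. So if the formula is unsatisfiable, every labeling violates at least an $\eta_0$ fraction of the arcs, for a constant $\eta_0\in(0,1]$. Identify the vertices with $[b]^m$, and set $\eta=\eta_0/(30m^2)$.

Let $\ell=\lceil\log^3N\rceil$, and regard $\Sigma$ as a subset of $\{0,1\}^\ell$. For large $N$, Theorem 2.4 with $\beta=m$ gives a $(\lceil2^{\log^2N}\rceil,\eta)$-lossless family
$$g_1,\dots,g_S:\{0,1\}^{b\ell}\to\{0,1\}^\ell,\qquad b\le S\le b^{1+1/m}\,\mathrm{polylog}\,N,$$
where $S$ is a power of two.

**Variables and constraints.** For $0\le j\le m$, the *nodes* of level $j$ are the elements of $[S]^j\times[b]^{m-j}$. Different levels are regarded as disjoint. Each level has between $N$ and $S^m$ nodes. Level $0$ consists of the vertices, and level $m$ of the *roots* $s\in[S]^m$. The path from a root $s$ to a vertex $i$ has the nodes
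$$u_j(s,i)=(s_1,\dots,s_j,i_{j+1},\dots,i_m).$$
For $j\ge1$, this node $u$ has $b$ children,
$$\mathrm{ch}(u)=\{(s_1,\dots,s_{j-1},p,i_{j+1},\dots,i_m):p\in[b]\}.$$
Note that $\mathrm{ch}(u)$ does not depend on $s_j$.

Each node $u$ has a variable $Y_u\in\{0,1\}^\ell$. The constraints are the arc constraints on level $0$, and the equations $Y_u=g_{s_j}(Y_{\mathrm{ch}(u)})$ on the levels $j\ge1$. A satisfying labeling of the graph extends to an assignment that satisfies all of them.

**Assigning roots to arcs.** Make a list $\mathcal E$ in which every arc $(i,i')$ appears $(S/b)^m$ times, so that $|\mathcal E|=\Delta S^m$. We give each entry a root $s$ so that, for a uniformly random entry,
$$u_j(s,i)\text{ and }u_j(s,i')\text{ are each uniform on level }j,\quad\text{for all }j.\tag{3}$$
For $j=0$ this follows from regularity. Suppose $s_1,\dots,s_{j-1}$ have been chosen and (3) holds for level $j-1$. Regard each entry as an edge of a bipartite multigraph, joining $(s_{<j},i_{>j})$ on the left to $(s_{<j},i'_{>j})$ on the right. This graph is regular of degree $\Delta S(S/b)^{m-j}$, a multiple of $S$. Split it into perfect matchings by König's theorem, and give each value of $s_j$ to equally many matchings. This proves (3) for level $j$, and takes polynomial time.

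**Links.** A *test* is a pair of paths, from $s$ to $i$ and from $s'$ to $i'$, of one of two kinds:

- An *arc test* has $s=s'$, where $(i,i')$ is an entry of $\mathcal E$ with root $s$.
- A *switch test* has $i=i'$, where $s$ and $s'$ differ in at most one coordinate.

For a test, write $u_j=u_j(s,i)$ and $u'_j=u_j(s',i')$. For each $j\ge1$, we link
$$A_j=\{u_j,u'_j\}\cup\mathrm{ch}(u_j)\cup\mathrm{ch}(u'_j)$$
to each of the sets
$$\{u_j\},\quad\{u'_j\},\quad\{u_j,u'_j\},\quad\{u_{j-1},u'_{j-1}\},\quad\mathrm{ch}(u_j),\quad\mathrm{ch}(u'_j).$$
A link that arises from several tests is included once.

Arc tests give $O(S^m)$ links. The level $j$ links of a switch test are determined by $u_j$, by $i_j$, and by the changed coordinate and its new value. So switch tests give $O(S^{m+1}b)$ links. For large $N$, the total is at most $b^{m+5}\le N^{1+\zeta}$. A view has at most $(2b+2)\ell\le N^\zeta$ bits.

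**Unfolding a root.** Suppose $(\mu_C)$ is an $\eta$-solution, and call its exceptional links bad. For a node $u$ of level $j\ge1$, let $\mathrm{inv}_u(y)$ be a most likely preimage of $y$ under $g_{s_j}$, according to $\mu_{\mathrm{ch}(u)}$. It is arbitrary if there is no preimage. Let $e(u)$ be the probability that $\mathrm{inv}_u(g_{s_j}(Y))\ne Y$ for $Y\sim\mu_{\mathrm{ch}(u)}$. By Lemma A.1(b), the average of $e(u)$ over $s_j$ is at most $\eta$. The same therefore holds for its average over a level.

Given a value $y$ at a root $s$, apply these inverses down the tree. This gives a labeling $X^s(y)$ of all the vertices.

Define the *cost* of a test to be $1$ if it has a bad link, and $\sum_{j=1}^m(4\eta+e(u_j)+e(u'_j))$ otherwise. Let $q_j$ be the law of the ordered pair $(Y_{u_j},Y_{u'_j})$ under $\mu_{\{u_j,u'_j\}}$. We claim that
$$\text{for }(y,y')\sim q_m,\text{ the law of }\big(X^s(y)_i,\,X^{s'}(y')_{i'}\big)\text{ is within the cost of }q_0,\tag{4}$$
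in total variation distance. We may assume that no link of the test is bad. Let $\Gamma_j$ map $(y,y')$ to the $u_{j-1}$ entry of $\mathrm{inv}_{u_j}(y)$ and the $u'_{j-1}$ entry of $\mathrm{inv}_{u'_j}(y')$.

Under $\mu_{A_j}$, the level $j$ pair is $\eta$-close to $q_j$, and the level $j-1$ pair is $\eta$-close to $q_{j-1}$. The two hash equations hold with certainty. By the links to the children, the two inverses are wrong with probability at most $e(u_j)+\eta$ and $e(u'_j)+\eta$. So the image of $q_j$ under $\Gamma_j$ is $(4\eta+e(u_j)+e(u'_j))$-close to $q_{j-1}$. Composing these maps proves (4).

**Moving all checks to one root.** Choose a uniform entry $(i,i')$ of $\mathcal E$, with root $s$, and an independent uniform root $s^\circ$. For $0\le r\le m$, let $s^{(r)}$ take its first $r$ coordinates from $s^\circ$ and the rest from $s$. For a root $z$, let $\mathrm{fail}(z)$ be the probability that $X^z(y)$ violates the chosen arc when $y\sim\mu_{\{z\}}$. A label outside $\Sigma$ counts as a violation.

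In the arc test, $q_0$ is supported on pairs that satisfy the arc. By (4), $\mathrm{fail}(s)$ is at most the cost of this test.

Now let $z=s^{(r-1)}$ and $z'=s^{(r)}$, and consider their switch tests at $i$ and at $i'$. Both tests have the same law $q_m$, and in both $q_0$ is supported on pairs of equal values. Draw $(y,y')\sim q_m$. By (4), the labelings $X^z(y)$ and $X^{z'}(y')$ agree at both $i$ and $i'$, except with probability at most the sum of the two costs. If no link is bad, the marginals of $q_m$ are $2\eta$-close to $\mu_{\{z\}}$ and $\mu_{\{z'\}}$. In all cases, then,
$$\mathrm{fail}(z')\le\mathrm{fail}(z)+4\eta+\text{(the sum of the two costs)}.$$

We have used $2m+1$ tests in all. In each of them, every $u_j$ and $u'_j$ is uniform on its level, by (3) and the independence of $s^\circ$. A fixed link $(A,B)$ can belong to the test only if $u_j$ is one of the at most two nodes on the top level $j$ of $A$. This has probability at most $2/N$. So each test has expected cost at most $2\eta+6m\eta\le8m\eta$, and
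$$\mathbb E\,\mathrm{fail}(s^\circ)\le(2m+1)8m\eta+4m\eta\le28m^2\eta<\eta_0.$$
The arc is uniform and independent of $s^\circ$. Hence some labeling $X^{s^\circ}(y)$ violates less than an $\eta_0$ fraction of the arcs. This remains true when labels outside $\Sigma$ are replaced arbitrarily, so the formula is satisfiable. ■

### A.3 Full Proof of Lemma 4.6

**Parameters.** Let $t_0=\lceil a/\xi\rceil+3$, and choose $\zeta>0$ with $\zeta\big(1+(t_0+2)(3t_0+7)\big)<\xi$. Given $\eta$, fix a constant $\kappa\le\eta/(140t_0^2)$ that is a power of $1/2$. Let $K=\lceil N^\xi\rceil$, and let $t\ge1$ be the integer with
$$K^{t-2}<\alpha\le K^{t-1}.$$
Then $t\le t_0-2$.

Write assignments to views as strings of length $\lceil N^\zeta\rceil$, padded with zeros. Theorem 2.4 with $\beta=1/t_0$ gives a $(K,\kappa)$-lossless family $h_1,\dots,h_H$ on these strings. For large $N$, we may assume that $t_0\le H\le N^{\zeta(t_0+2)}$ and that $Q$ is a power of four, with
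$$Q\le4H^2K^{1+1/t_0}\qquad\text{and}\qquad N^\zeta H^{3t_0+7}=o(K).\tag{5}$$
Put $\tau=\kappa Q^{-(t+2)}$.

**Coordinates.** A *probe* is a formal variable $(C,r)$ with values in $[Q]$, where $C$ is a view and $r\in[H]$. Its intended value is $h_r$ of the assignment to $C$. A link $(A,B)$ has $2H$ probes, those of $A$ and those of $B$, and each $x\in\Omega_A$ gives values to all of them. An *atom* $\omega$ on a set of probes is an assignment of values to them. We write $1_\omega$ for its indicator function.

Identify $[Q]$ with $\mathbb F_2^{\log_2Q}$. The data have one coordinate for each $\pm1$-valued character of the probe values that depends on at most $t+2$ probes, all from one link. A character that belongs to several links has only one coordinate. Thus
$$d\le N^{1+\zeta}(2HQ)^{t+2}\le NK^{t+5}\le\alpha N^{1+8\xi}.$$
A function $F$ in the span of these characters has a coefficient vector $\hat F\in\mathbb R^d$. By Parseval's identity, $\|\hat F\|^2=U[F^2]$, where $U$ denotes expectation over independent uniform probe values.

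**Examples.** Fix a link $(A,B)$. Its *features* are the $I=(2HQ)^2$ indicators $1[\pi=v,\pi'=v']$, where $\pi,\pi'$ are probes of the link, possibly equal, and $v,v'\in[Q]$. Let $\Phi(x)\in\{0,1\}^I$ be the vector of features of $x\in\Omega_A$.

Call $f\in\mathbb R^I$ *valid* if its entries are multiples of $\tau/I$, $\|f\|_1\le2$, and $f\cdot\Phi(x)\ge0$ for all $x\in\Omega_A$. Every standard basis vector is valid. We also regard $f$ as the corresponding combination of features, which is a function of the probe values bounded by $2$ in absolute value.

For each link, and each atom $\omega$ on exactly $t$ of its probes, we create positive examples $\hat F$ of two kinds:

- One *soft* example, with $F=\tau-1_\omega$.
- For each valid $f$, $\alpha k+1$ copies of a *hard* example, with $F=\tau+1_\omega f$.

Here $k$ is $\binom{2H}t$ times the number of links.

All examples have norm at most $\tau+2Q^{-t/2}\le3Q^{-t/2}$. We obtain $D$ by dividing them by $3Q^{-t/2}$, which does not affect errors. By (5), $I\le K^4$. So there are $2^{O(K^4\log N)}$ candidates for $f$, and each can be checked against all assignments to $A$. The construction takes time $2^{O(N^{5\xi})}$.

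**Proof of part 1.** A satisfying assignment gives a value to every probe. Let $\mathbf w\in\{-1,1\}^d$ list the characters evaluated at these values. Then $\mathbf w\cdot\hat F$ is the value of $F$ there. This value is at least $\tau$ for every hard example. It equals $\tau$ for every soft example, except for the $k$ whose atom is true. By (5),
$$\frac1{\rho_k(D)}\le\frac{3Q^{-t/2}\sqrt d}\tau\le\frac3\kappa N^{(1+\zeta)/2}(2H)^{t/2+1}Q^{t+3}\le\sqrt N\,K^{t+6}\le\alpha N^{1/2+9\xi}.$$

**Proof of part 2.** Let $\mathbf w$ have at most $\alpha k$ errors, and write $\tilde E[F]=\mathbf w\cdot\hat F$. No hard example is an error. Taking $f=0$ gives $\tilde E[1]>0$, so we may scale $\mathbf w$ to make $\tilde E[1]=1$.

*Step 1: Local distributions.* Taking $f$ to be a basis vector shows that $\tilde E[1_\omega]>-\tau$ for every atom on $t+2$ probes of a link. For such an atom, $\kappa U[1_\omega]=\tau$. Therefore
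$$p=\frac{\tilde E+\kappa U}{1+\kappa}$$
defines a probability distribution on every set of at most $t+2$ probes of a link. These distributions have consistent marginals, both within a link and across links.

Fix a link $(A,B)$ and a set $P$ of at most $t$ of its probes. We claim that there are nonnegative measures $\nu_\omega$ on $\Omega_A$, one for each atom $\omega$ on $P$, such that for any two probes $\pi,\pi'$ of the link,
$$\sum_\omega\sum_{v,v'}\big|\,p(\omega,\pi=v,\pi'=v')-\nu_\omega(\pi=v,\pi'=v')\,\big|\le4\kappa.\tag{6}$$

First let $|P|=t$. Let $z\in\mathbb R^I$ list the values of $\tilde E$ on $1_\omega$ times each feature. Since $\tilde E=(1+\kappa)p-\kappa U$, we have $\|z\|_\infty\le2$. By duality, the $\ell_\infty$ distance from $z$ to the cone generated by the vectors $\Phi(x)$ equals $-f\cdot z$, for some $f$ with $\|f\|_1\le1$ that is nonnegative on this cone.

Round the entries of $f$ up to multiples of $\tau/I$. The result $f'$ is valid, because features are nonnegative. So
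$$-\tau<f'\cdot z\le f\cdot z+2\tau,$$
and the distance is less than $3\tau$. Write a nearest point of the cone as a nonnegative combination of the $\Phi(x)$, and let $\nu_\omega$ be its coefficients divided by $1+\kappa$. The left side of (6) is then at most $3\tau Q^{t+2}+\kappa=4\kappa$. If $|P|<t$, extend $P$ to $t$ probes and add up the measures of the extensions of each atom. This proves the claim.

By (6), the total mass of the $\nu_\omega$ is within $4\kappa$ of $1$. In particular, $\Omega_A$ is nonempty, and so is $\Omega_B$.

*Step 2: Decoding.* Let $\omega$ be an atom on at most $t$ probes of a link $(A,B)$, and let $C\in\{A,B\}$. Define
$$\iota_C(\omega)=\min_{x\in\Omega_C}\ \mathbb E_r\ p\big(\omega,\ (C,r)\ne h_r(x)\big),$$
and let $\mathrm{dec}_C(\omega)$ be the lexicographically first minimizer. Let $\iota_C(P)$ be the sum of $\iota_C(\omega)$ over the atoms on $P$. Clearly $\iota_C(\omega)\le p(\omega)$. Also, the sum of $\iota_C$ over the extensions of $\omega$ to a larger set of probes is at most $\iota_C(\omega)$, since each extension can use the same $x$.

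For each view $C$, choose $r_1,\dots,r_t$ independently and uniformly. Draw an atom $\omega$ on $\{(C,r_1),\dots,(C,r_t)\}$ from $p$, and let $\mu_C$ be the law of $\mathrm{dec}_C(\omega)$. This definition involves only probes of $C$, so it does not depend on a link. The support of $\mu_C$ has size at most $(HQ)^t\le2^{\log^2N}$.

Call a link *good* if at most $\alpha k/(\eta N)$ of its soft examples are errors. All but at most $\eta N$ links are good. By (5),
$$\alpha k/(\eta N)\le K^{t-1}N^\zeta(2H)^t/\eta=o(K^t).\tag{7}$$
Fix a good link $(A,B)$. It remains to show that the marginal of $\mu_A$ on $B$ is $\eta$-close to $\mu_B$.

*Step 3: Random probes nearly determine the assignment.* Let $C,C_1,\dots,C_t\in\{A,B\}$, with $C\subseteq C_j$ for all $j$. Put $P_j=\{(C_1,r_1),\dots,(C_j,r_j)\}$, where the seeds are independent and uniform. We claim that
$$\mathbb E\,\iota_C(P_t)\le15t\kappa.\tag{8}$$

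For an atom $\omega$ on $P_t$, let $\omega_j$ be its restriction to $P_j$. Call $\omega_j$ *heavy* if $p(\omega_j)>p(\omega_{j-1})/(\kappa^2K)$.

Consider first the atoms with no heavy restriction. If some probe is repeated, they all have probability zero, since $\kappa^2K>1$. Otherwise $|P_t|=t$, and each of them has probability at most $(\kappa^2K)^{-t}$. By (7), those whose soft example is an error have total probability $o(1)$. Each of the rest has $p(\omega)\le\tau+\kappa Q^{-t}\le2\kappa Q^{-t}$. So for large $N$, the atoms with no heavy restriction have total probability at most $3\kappa$. By the two properties of $\iota_C$ noted in Step 2,
$$\iota_C(P_t)\le3\kappa+\sum_{j=1}^t\ \sum_{\omega_j\text{ heavy}}\iota_C(\omega_j).\tag{9}$$

Fix $j$ and $r_1,\dots,r_{j-1}$, and take the measures in (6) for $P_{j-1}$. They do not depend on $r_j$. For an atom $\omega'$ on $P_{j-1}$, let $Z_r$ be the set of values $v$ such that $\omega'$ together with $(C_j,r)=v$ is heavy. Then $|Z_r|\le\kappa^2K$.

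Let $\nu'$ be the marginal of $\nu_{\omega'}$ on $C_j$. For $v\in Z_r$, let $x\in\Omega_{C_j}$ be a heaviest point of $\nu'$ in $h_r^{-1}(v)$, or any member of $\Omega_{C_j}$ if there is none. Using $x|_C$ in the definition of $\iota_C$, the term of (9) for $(\omega',v)$, when $r_j=r$, is at most
$$\mathbb E_{r'}\ p\big(\omega',\ (C_j,r)=v,\ (C,r')\ne h_{r'}(x|_C)\big).$$
By (6), replacing $p(\omega',\cdot)$ with $\nu_{\omega'}(\cdot)$ changes the sum of these expressions over $\omega'$ and $v$ by at most $4\kappa$.

After the replacement, the event requires the assignment to $C_j$ to lie in $h_r^{-1}(v)\setminus\{x\}$. So its mass is at most $\mathrm{imp}(r,v)$, computed for $\nu'$. By Lemma A.1(c), the expectation over $r_j$ of the $j$-th inner sum in (9) is at most
$$4\kappa+4\kappa\sum_{\omega'}|\nu_{\omega'}|\le12\kappa.$$
This proves (8).

*Step 4: From $A$ to $B$.* For independent uniform seeds and $0\le j\le t$, let
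$$P^{(j)}=\{(B,r_1),\dots,(B,r_j),(A,r_{j+1}),\dots,(A,r_t)\}.$$
Let $\mu^{(j)}$ be the law of $\mathrm{dec}_B(\omega)$, where the seeds are random and $\omega$ is drawn from $p$ on $P^{(j)}$. Then $\mu^{(t)}=\mu_B$.

The union of $P^{(j-1)}$ and $P^{(j)}$ has at most $t+1$ probes, so $p$ is still defined after adding one probe $(B,r)$. Suppose that the two restrictions of an atom $\omega$ on this union are decoded by $\mathrm{dec}_B$ to different assignments $x$ and $x'$. By Lemma A.1(a),
$$\tfrac12p(\omega)\le\mathbb E_r\Big[p\big(\omega,(B,r)\ne h_r(x)\big)+p\big(\omega,(B,r)\ne h_r(x')\big)\Big].$$
So these atoms have total probability at most $2\iota_B(P^{(j-1)})+2\iota_B(P^{(j)})$. By (8), $\mu^{(j-1)}$ and $\mu^{(j)}$ are $60t\kappa$-close.

Finally, take the measures in (6) for $P^{(0)}$. Suppose an atom $\omega$ on $P^{(0)}$ has $\mathrm{dec}_A(\omega)|_B\ne\mathrm{dec}_B(\omega)$. Then every $x\in\Omega_A$ has $x\ne\mathrm{dec}_A(\omega)$ or $x|_B\ne\mathrm{dec}_B(\omega)$. By Lemma A.1(a),
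$$\tfrac12|\nu_\omega|\le\sum_{C\in\{A,B\}}\mathbb E_r\ \nu_\omega\big((C,r)\ne h_r(\mathrm{dec}_C(\omega))\big).$$
Sum over these atoms and apply (6) to each of the three terms. Their total probability is at most $2\iota_A(P^{(0)})+2\iota_B(P^{(0)})+20\kappa$. By (8), the marginal of $\mu_A$ on $B$ is therefore $80t\kappa$-close to $\mu^{(0)}$.

By the triangle inequality, its distance from $\mu_B$ is at most
$$80t\kappa+60t^2\kappa\le140t_0^2\kappa\le\eta.$$
This holds for every good link, so $(\mu_C)$ is an $\eta$-solution. ■
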